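# The Limits of Direct Product Graph Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Random walk kernels compare two graphs by evaluating a function on their direct product. We determine, for undirected graphs, which other functions can be used in this way. Suppose that a function gives a positive semi-definite (p.s.d.) kernel for all vertex labels and edge features, and grows at most polynomially when isolated vertices are added. We show that it is a non-negative combination of homomorphism counts. No continuity is assumed.

A finite combination of this kind can be evaluated exactly and deterministically from a sublinear number of black-box matrix-vector products if and only if all its patterns are forests. Among the functions just classified, those determined by the Laplacian spectrum of the product graph depend only on its first three moments, counting the zeroth.

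For unweighted graphs and polynomially bounded functions, positivity with just two vertex labels forces the homomorphism form. It does so on all inputs if self-loops are allowed, and on unlabeled inputs otherwise. This strengthens a theorem of Lovász and Schrijver, which assumes multiplicativity and arbitrarily many labels. One label does not suffice.

**Keywords:** graph kernels, direct product graphs, homomorphism counts, diffusion, tottering, connection matrices

## 1. Introduction

Molecules, proteins, and interaction networks are commonly represented as labeled graphs, and kernel methods require a p.s.d. measure of similarity between them. A standard recipe is to form the direct product of two graphs and count its walks (Gärtner et al., 2003; Kashima et al., 2003). Vishwanathan et al. (2010) unified these kernels. They proved that every convergent non-negative weighting of the walk lengths is p.s.d., whatever the edge kernel, and showed how to compute the result from fast matrix-vector products.

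Their paper closes with several difficulties. Long walks contribute little, an effect later called *halting* (Sugiyama and Borgwardt, 2015). Walks *totter* along single edges (Mahé et al., 2004). Diffusion does not carry over directly, because the Laplacian of a product does not factor, and structures such as spanning trees remain to be incorporated. One may hope to overcome these difficulties by evaluating a better function on the product graph. This raises two questions: which functions give p.s.d. kernels, and which of those can be computed in the same way?

One family is known. The number of homomorphisms from a fixed pattern into the product graph is an inner product, and such counts have been used as features (Grohe, 2020; NT and Maehara, 2020). The closest converse is due to Lovász and Schrijver (2010); see also Lovász and Schrijver (2009). For unweighted graphs with loops, they characterize the single homomorphism counts by multiplicativity under direct products together with positivity for every finite set of vertex labels. Multiplicativity alone is not enough (see van Dobben de Bruyn et al., 2026). It also fails for kernels that mix several walk lengths, so their theorem does not apply to these.

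Our results are also graph analogues of the classification of dot product kernels by Schoenberg (1942) and its multivariate form (FitzGerald et al., 1995). As in that literature, absolute monotonicity will supply a power series. Over real intervals, test matrices of low rank are known to suffice (Belton et al., 2022). Over the integers, Damase and Pascoe (2026) obtain a classification using partially defined matrices; see Khare (2025) for a discussion. Our two-label theorem needs a different statement, about fully specified integer matrices of rank two, which we prove using sums of two squares.

The aim of this paper is to mark the boundary of the product graph framework. Under the growth conditions stated below, its positivity extends from paths to arbitrary patterns and no further. For finitely many patterns, exact evaluation by few matrix-vector products extends from paths to forests and no further.

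### 1.1 Paper Outline

Section 2 collects the basic tools. In Section 3 we classify product graph kernels that admit arbitrary edge features. Section 4 gives the lower bound on matrix-vector products, and Section 5 treats diffusion, halting, and tottering. In Section 6 we turn to unweighted graphs with two labels, relegating the arithmetic lemma on which that section rests to Appendix A. Section 7 discusses the scope of the results.

## 2. Preliminaries

We write $\mathbf e$ for the all-ones vector, $\mathbf e_i$ for a standard basis vector, and $\otimes$ for the Kronecker product. We set $0^0=1$.

### 2.1 Positivity Concepts

The first lemma is a standard fact about intersection matrices (cf. Lindström, 1969).

**Lemma 1** *Let $h$ be a real function on the subsets of a finite set $\Omega$. If the matrix $[h(S\cap T)]_{S,T\subseteq\Omega}$ is p.s.d., then $\sum_{S\subseteq\Omega}(-1)^{|\Omega\setminus S|}h(S)\ge0$.*

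**Proof** Put $w_S=(-1)^{|\Omega\setminus S|}$. The sum $\sum_{S\cap T=R}w_Sw_T$ factors over $\Omega$. An element of $R$ contributes $1$, and any other element contributes $-1-1+1=-1$. The sum thus equals $w_R$, so the stated expression is the quadratic form at $w$. ∎

Write $\Delta_hg(x)=g(x+h)-g(x)$.

**Lemma 2** *Let $g$ be a real function on a box $B=\prod_i[0,\rho_i)$. Suppose that $\Delta_{h_1}\cdots\Delta_{h_s}g(x)\ge0$ for all $s\ge0$ and all non-negative vectors $x,h_1,\dots,h_s$ whose sum lies in $B$. Then $g$ is given on $B$ by a power series with non-negative coefficients.*

**Proof** In one variable this is Bernstein's theorem on absolutely monotonic functions (Widder, 1941, Chapter IV). Continuity at $0$ is automatic, since $g(0)\le g(h)\le(g(0)+g(2h))/2$.

In several variables, expand in the first one: $g(y,z)=\sum_ig_i(z)y^i$. If $\Delta$ is an admissible iterated difference in $z$, then $\Delta g(\cdot,z)$ satisfies the one-variable hypothesis. Its coefficients $\Delta g_i(z)$ are therefore non-negative, and induction applies to each $g_i$. ∎

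### 2.2 Graph Concepts

A *weighted graph* is a symmetric non-negative matrix $W$ with zero diagonal. Its order $|W|$ may be zero. A *pattern* $F$ is a finite loopless multigraph, taken up to isomorphism, with $|F|$ vertices. Its homomorphism count is

$$\hom(F,W)=\sum_{\varphi:V(F)\to V(W)}\ \prod_{uv\in E(F)}W_{\varphi(u)\varphi(v)}.$$

Restricting the sum to injective maps defines $\operatorname{inj}(F,W)$. For the path $P_k$ with $k$ edges we have $\hom(P_k,W)=\mathbf e^\top W^k\mathbf e$. The count multiplies over the components of $F$, and

$$\hom(F,W\otimes W')=\hom(F,W)\hom(F,W').\tag{1}$$

For unweighted graphs, $\mathcal G$ denotes either the class of simple graphs or the class in which each vertex may also carry one loop. We identify these graphs with their adjacency matrices, and write $\mathcal G_r$ for the isomorphism types with at most $r$ vertices. The following facts are standard (Lovász, 2012, Chapter 5).

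**Lemma 3** *(a) Let $F$ range over the patterns with $r$ edges and no isolated vertices. The functions $\hom(F,\cdot)$ and $\operatorname{inj}(F,\cdot)$ span the same space, and the former are linearly independent on the weighted graphs of any fixed order $N\ge2r$. If isolated vertices are allowed in $F$, they are independent on the class of all weighted graphs.*

*(b) On $\mathcal G$, the functions $\hom(F,\cdot)$ with $F\in\mathcal G_r$ form a basis for the span of the counts of induced subgraphs with at most $r$ vertices.*

**Proof** (a) We have $\hom(F,\cdot)=\sum_\pi\operatorname{inj}(F/\pi,\cdot)$, where $\pi$ ranges over the partitions of $V(F)$ into independent sets. This system is triangular. At order $N\ge2r$ the injective counts are non-zero polynomials with no monomial in common. Each isolated vertex multiplies a homomorphism count by $N$, and a polynomial vanishing for all large $N$ is zero.

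(b) The $|\mathcal G_r|$ induced counts are independent, since their values on $\mathcal G_r$ form a non-singular triangular matrix. By inclusion-exclusion, each is a combination of the $|\mathcal G_r|$ homomorphism counts. ∎

We isolate coefficients by taking products, a device also used by Curticapean et al. (2017).

**Lemma 4** *Let $f=\sum_Fc_F\hom(F,\cdot)$ be a finite sum whose counts are linearly independent on some class of graphs. If $f(W\otimes W')$ is p.s.d. on that class, then every $c_F\ge0$.*

**Proof** By independence there is a formal linear combination $Q_F$ of graphs with $\hom(F',Q_F)=\delta_{FF'}$ for all $F'$ in the sum. By (1), the quadratic form of the kernel at $Q_F$ equals $c_F$. ∎

## 3. Product Graph Kernels

### 3.1 Direct Product Graphs

A *labeled graph* $G$ has a label $\ell(v)\in\mathbb N$ on each vertex and a feature vector $\Phi_{uv}=\Phi_{vu}$ on each pair of vertices, with $\Phi_{vv}=0$. We only need features with finitely many non-zero coordinates, all non-negative. The *direct product* $G\times G'$ is the weighted graph on the pairs $(v,v')$ with $\ell(v)=\ell'(v')$, with weights

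$$W_{(u,u'),(v,v')}=\langle\Phi_{uv},\Phi'_{u'v'}\rangle .$$

A weighted graph is a labeled graph with one label and scalar features, and then $W\times W'=W\otimes W'$.

### 3.2 Kernel Definition and Classification

The geometric kernel converges only on some graphs, so we allow partial functions.

**Definition 5** *A* domain *$\mathcal D$ is a class of weighted graphs that contains the edgeless graphs and is closed under isomorphism, lowering weights, and adding isolated vertices. Each member must also remain in $\mathcal D$ when its off-diagonal entries are raised by a sufficiently small amount. An isomorphism-invariant function $f:\mathcal D\to\mathbb R$ is*

- valid *if $[f(G_a\times G_b)]_{a,b}$ is p.s.d. for every finite list of labeled graphs such that all these products lie in $\mathcal D$;*
- moderate *if, for each $W\in\mathcal D$, its value on $W$ with $j$ isolated vertices added is polynomially bounded in $j$.*

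**Theorem 6** *A moderate function $f$ is valid if and only if*

$$f(W)=\sum_Fc_F\hom(F,W)\qquad(W\in\mathcal D)\tag{2}$$

*for some coefficients $c_F\ge0$. The coefficients are unique.*

**Proof** For sufficiency, note that $\hom(F,G\times G')=\langle h_F(G),h_F(G')\rangle$, where

$$h_F(G)=\sum_{\varphi:V(F)\to V(G)}\ \bigotimes_{v\in V(F)}\mathbf e_{\ell(\varphi(v))}\otimes\bigotimes_{uv\in E(F)}\Phi_{\varphi(u)\varphi(v)} .$$

Convergent non-negative sums of p.s.d. kernels are p.s.d. We prove necessity in three steps.

*Step 1: a power series.* Fix a vertex set $V$ and a box $B\subseteq\mathcal D$ of weight vectors indexed by the pairs of $V$. Every member of $\mathcal D$ lies in such a box. Let $g_j(x)$ be the value of $f$ on $x\in B$ with $j$ isolated vertices added, and put

$$d_j=\sum_{i=0}^j(-1)^{j-i}\binom jig_i .$$

Take $x,h_1,\dots,h_s$ as in Lemma 2 and a set $J$ of $j$ new vertices. For $S\subseteq\Omega=\{1,\dots,s\}\sqcup J$, let $G_S$ have vertex set $V\cup(S\cap J)$, with each vertex serving as its own label. The new vertices are isolated, and distinct $u,v\in V$ receive the feature

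$$\Phi_{uv}=\sqrt{x_{uv}}\,\mathbf e_0+\sum_{i\in S\setminus J}\sqrt{(h_i)_{uv}}\,\mathbf e_i .$$

Then $G_S\times G_T$ is the graph $x+\sum_{i\in(S\cap T)\setminus J}h_i$ with $|S\cap T\cap J|$ isolated vertices added. Lemma 1 gives $\Delta_{h_1}\cdots\Delta_{h_s}d_j(x)\ge0$. By Lemma 2, each $d_j$ is a power series with non-negative coefficients, and so is $g_j=\sum_i\binom jid_i$. The coefficients do not depend on $B$, since any two boxes overlap near the origin.

*Step 2: homomorphism counts.* A monomial in the weights describes a multigraph. For a pattern $F$ without isolated vertices and $N\ge|F|$, let $a_F(N)$ be the coefficient of a copy of $F$ in the expansion of $f$ at order $N$. By invariance it does not depend on the copy.

Set all weights outside the vertex set of that copy to zero. Step 1 with $V=V(F)$ then gives

$$a_F(|F|+j)=\sum_i\binom jib_i,\qquad b_i\ge0 .$$

For a fixed $x\in B$ with positive entries, $a_F(|F|+j)$ is at most a constant times $g_j(x)$. Since $f$ is moderate, only finitely many $b_i$ are non-zero, and $a_F$ is a polynomial.

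Grouping monomials by degree gives $f=\sum_rf_r$, where

$$f_r(W)=\sum_F\frac{a_F(|W|)}{\operatorname{aut}(F)}\operatorname{inj}(F,W).$$

Here $F$ has $r$ edges and no isolated vertices, and $\operatorname{aut}(F)$ counts the vertex permutations preserving it. This formula defines $f_r$ on all weighted graphs. By Lemma 3(a), $f_r$ is a finite sum $\sum_Fc_F\hom(F,\cdot)$ over patterns with $r$ edges, now with isolated vertices allowed.

*Step 3: signs.* Take finitely many weighted graphs $W_a$ and real numbers $z_a$. For small $h>0$, all products of the graphs $ihW_a$, $0\le i\le r$, lie in $\mathcal D$. Give $ihW_a$ the coefficient $z_aw_i$, where $w_i=(-1)^{r-i}\binom ri/(r!\,h^r)$. Validity yields

$$0\le\sum_j\Big(\sum_iw_i(ih)^j\Big)^2\sum_{a,b}z_az_b\,f_j(W_a\otimes W_b).$$

The sum over $i$ is $0$ for $j<r$ and $1$ for $j=r$. For $j>r$ its absolute value is at most $2^rh^{-r}(rh)^j$. Each series $\sum_jt^jf_j(W_a\otimes W_b)$ has positive radius of convergence, so the terms with $j>r$ total $O(h^2)$.

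Letting $h\to0$ shows that $f_r(W\otimes W')$ is p.s.d., and Lemmas 3 and 4 give $c_F\ge0$. Finally, $f(tW)$ for small $t$ determines each $f_r(W)$, so uniqueness follows from Lemma 3(a). ∎

### 3.3 Special Cases

The random walk kernel with all-ones starting and stopping vectors is (2) with $c_{P_k}=\mu(k)$ and all other coefficients zero. It is moderate, because an isolated vertex adds $\mu(0)$. For the geometric kernel, $\mu(k)=\lambda^k$ and $\mathcal D$ consists of the graphs of spectral radius below $1/\lambda$. Using cycles as patterns gives closed walk kernels, and disjoint unions give products of kernels.

## 4. Efficient Computation

The iterative methods of Vishwanathan et al. (2010) access the product graph through products $x\mapsto Wx$. Each costs $O(dn^3)$ for factors with $n$ vertices and $d$-dimensional features. We now determine the reach of this approach.

An algorithm is given $N=|W|$ and may request $Wx$ for adaptively chosen vectors $x$. All other computation is free, so $N$ requests always suffice. Two parallel edges count as a cycle of length two.

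**Theorem 7** *Let $f$ be a finite sum (2) with positive coefficients, defined on all weighted graphs. If every pattern is a forest, a number of requests independent of $N$ suffices to compute $f$. Otherwise every deterministic algorithm that computes $f$ exactly needs $\Omega(N)$ requests in the worst case.*

**Proof** For a tree, use the usual dynamic program. Choose a root and let $y_v$ be the entrywise product of the vectors $Wy_w$ over the children $w$ of $v$, with $y_v=\mathbf e$ if there are none. The count is $\mathbf e^\top y_{\rm root}$. This takes one request per edge, and a forest is handled component by component.

Otherwise let $g$ be the length of a shortest cycle in any pattern. Let $F_0$ contain such a cycle, and put $s=|F_0|$. Divide $N$ vertices into $s$ classes $V_a$ of size at least $\lfloor N/s\rfloor$, and let $W$ be the complete multipartite graph on these classes.

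Suppose the algorithm makes at most $\lfloor N/s\rfloor-2$ requests on $W$. Each class then supports a non-zero vector $u_a$ orthogonal to $\mathbf e$ and to every requested vector. For small $\varepsilon$,

$$W_\varepsilon=W+\varepsilon\sum_{a\ne b}u_au_b^\top$$

is a weighted graph that gives the same answers, and hence the same output. Expanding the product over edges gives

$$\hom(F,W_\varepsilon)=\sum_\psi\sum_{S\subseteq E(F)}\varepsilon^{|S|}\prod_{v\in V(F)}\ \sum_{i\in V_{\psi(v)}}u_{\psi(v)}(i)^{\deg_S(v)},$$

where $\psi$ ranges over the proper $s$-colorings of $F$.

A term vanishes if some vertex has degree one in $S$. Every other non-empty $S$ contains a cycle, so $|S|\ge g$. Equality holds only when $S$ is itself a cycle, and then the term is a positive multiple of $\varepsilon^g$. At least one such term occurs, for $F_0$. Since all $c_F$ are positive,

$$f(W_\varepsilon)-f(W)=C\varepsilon^g+O(\varepsilon^{g+1})\quad\text{with }C>0 .$$

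For small $\varepsilon>0$ the algorithm therefore errs on $W$ or on $W_\varepsilon$. ∎

Every weighted graph is a direct product, as in Step 1 of Theorem 6, so both are legitimate inputs.

## 5. Diffusion, Halting, and Tottering

### 5.1 Diffusion

Let $L=D-W$ be the Laplacian of the product graph, where $D$ is its diagonal matrix of degrees.

The literal analogue of the walk kernel is $q^\top g(L)p$. It is p.s.d. for all starting and stopping distributions only if $g$ is constant on $[0,\infty)$. Indeed, on a single edge of weight $x$ with distinctly labeled ends, point masses $p,q$ give the values $(g(0)\pm g(2x))/2$. By Lemma 1 with $|\Omega|=1$, both must be non-decreasing in $x$.

This leaves the heat trace $\operatorname{tr}e^{-tL}$, counts of spanning trees and forests, and other functions of the Laplacian spectrum.

**Theorem 8** *Let $f$ be moderate and determined by the eigenvalues of $L$, with multiplicities. Then $f$ is valid if and only if it is a power series with non-negative coefficients in $|W|$, $\operatorname{tr}L$, and $\operatorname{tr}L^2$.*

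**Proof** Expand $\operatorname{tr}(D-W)^j$ into words. The word $D^j$ gives $\hom(S_j,W)$, where $S_j$ is the star with $j$ edges. Words with one letter $W$ give zero. A word with $i\ge2$ letters $W$ gives $(-1)^i$ times the count of an $i$-cycle with $j-i$ pendant edges. In particular,

$$\operatorname{tr}L=\hom(S_1,W),\qquad\operatorname{tr}L^2=\hom(S_2,W)+\hom(C_2,W),$$

where $C_2$ is the double edge. Sufficiency follows from Theorem 6. For $j\ge3$, let $T_j$ be a triangle with $j-3$ pendant edges at one vertex. Its coefficient in $\operatorname{tr}L^j$ is some $-\kappa_j<0$, since the cycle length fixes the sign.

Now let $f$ be valid, with homogeneous parts $f_r$. Scaling preserves cospectrality, so each $f_r$ is determined by the spectrum. By the proof of Theorem 6,

$$f_r(W)=\sum_FA_F(|W|)\hom(F,W),$$

where $F$ has $r$ edges and no isolated vertices, and the polynomials $A_F$ have non-negative coefficients. The part $f_0$ already has the required form, so fix $r\ge1$ and an order $N\ge2r$.

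The map $W\mapsto L$ is a linear bijection from the symmetric matrices with zero diagonal to the self-adjoint operators on $\mathbf e^\perp$. Hence $f_r(W)=R(L)$ for a polynomial $R$. If all off-diagonal weights are positive and $Q$ is a rotation of $\mathbf e^\perp$ near the identity, then $QLQ^\top$ is again the Laplacian of a weighted graph. Thus $R(QLQ^\top)=R(L)$ on an open set of pairs $(Q,L)$, and by analyticity for all rotations and all $L$. It follows that $R$ is a symmetric polynomial in the eigenvalues, homogeneous of degree $r$, so

$$R(L)=P(\operatorname{tr}L,\dots,\operatorname{tr}L^r)$$

for a polynomial $P$ of weighted degree $r$.

Introduce a variable $y_F$ for each connected pattern with an edge, and let $y^F$ be the product over the components of $F$. Let $p_j(y)$ be the linear form that expresses $\operatorname{tr}L^j$. Lemma 3(a) gives the polynomial identity

$$\sum_FA_F(N)\,y^F=P(p_1(y),\dots,p_r(y)).\tag{3}$$

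For $3\le j\le r$, set $y_{T_j}=1+t$ and $y_{S_j}=1+\kappa_jt$, and set all other variables to $1$. The right side of (3) does not depend on $t$. The left side has non-negative coefficients, so it cannot contain $y_{S_j}$.

Next set $y_{S_i}=z_i$ for all $i$, and all other variables to $0$. The right side becomes $P(z_1,\dots,z_r)$. Hence $P$ involves only $z_1$ and $z_2$, and

$$f_r(W)=\sum_{i+2j=r}A_{iS_1\sqcup jS_2}(|W|)\,(\operatorname{tr}L)^i(\operatorname{tr}L^2)^j\qquad(|W|\ge2r).$$

On both sides the coefficient of each $\hom(F,W)$ is a polynomial in $|W|$. These polynomials agree at all large orders, so the identity holds at every order. ∎

On unlabeled simple graphs such a kernel sees only the number of vertices, the number of edges, and the sum of squared degrees. It cannot separate two regular graphs of equal order and degree.

For example, the 6-cycle and two disjoint triangles have the same three moments. Their Laplacian spectra are $\{0,1,1,3,3,4\}$ and $\{0,0,3,3,3,3\}$. The number of spanning trees, the number $\det(I+L)$ of rooted spanning forests, and the heat trace at any $t>0$ all distinguish them. None of these functions is therefore valid.

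### 5.2 Halting

Sugiyama and Borgwardt (2015) analyzed halting for the geometric kernel. It affects every valid moderate function that is kept on the same scale.

**Corollary 9** *Let $f$ be valid and moderate. Suppose that $f$ is defined, and at most $M|W|$, on all weighted graphs of maximum degree at most $\Lambda$. If $t$ is a positive integer and $W$ has maximum degree at most $\Lambda/t$, then for every integer $s\ge0$,*

$$\sum_{|F|>s}c_F\hom(F,W)\le M|W|\,t^{-s}.$$

*The bound is attained.*

**Proof** Replace each vertex of $W$ by $t$ twins. The result has order $t|W|$ and maximum degree at most $\Lambda$, and each $\hom(F,\cdot)$ is multiplied by $t^{|F|}$. All terms of (2) are non-negative, so $t^{s+1}$ times the left side is at most $Mt|W|$. Equality holds for $f=M\Lambda^{-s}\hom(P_s,\cdot)$ when $W$ is regular of degree $\Lambda/t$. ∎

Taking $s=2$, the kernel is within $M|W|/t^2$ of one whose patterns have at most two vertices.

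### 5.3 Tottering

Removing the tottering walks of the product graph fails even without labels.

**Proposition 10** *On simple graphs let $f=\sum_{k\le K}\mu(k)w_k$ with $\mu(K)\ne0$, where $w_k$ counts non-backtracking (resp. self-avoiding) walks of length $k$. If $f(H\otimes H')$ is p.s.d., then $K\le3$ (resp. $K\le2$), and $f$ is an ordinary walk kernel.*

**Proof** By inclusion-exclusion, $w_k$ equals $\hom(P_k,\cdot)$, minus the counts of the graphs obtained by identifying one forbidden pair of non-adjacent positions, plus a combination of counts with fewer than $k$ vertices. Parallel edges are merged here. Lemmas 3(b) and 4, applied to $P_K$, give $\mu(K)>0$.

If an identification in $P_K$ produces a graph that is not a path, that graph has a negative coefficient in $f$, contradicting Lemma 4. Number the positions from $0$. For non-backtracking walks with $K\ge4$, identifying positions $1$ and $3$ creates a vertex of degree three. For self-avoiding walks with $K\ge3$, identifying the ends creates a cycle. In the remaining cases only paths occur, and Lemma 4 makes their coefficients non-negative. ∎

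## 6. Unweighted Graphs with Two Labels

Theorem 6 uses continuous edge features and arbitrarily many labels. One might expect more kernels to be available for unweighted graphs over a small alphabet. To treat this case we need the following lemma, proved in Appendix A.

**Lemma 11** *Let $r\in\mathbb N_0$, and let $g:\mathbb N_0\to\mathbb R$ satisfy $|g(n)|\le C(1+n)^r$. If $g(aa'+bb')$ is a p.s.d. kernel on the pairs $(a,b)\in\mathbb N_0^2$, then $g$ is a polynomial of degree at most $r$.*

Products of labeled graphs from $\mathcal G$ are formed as in Section 3.1, with adjacency entries (including any loops) as scalar features.

**Theorem 12** *Let $f:\mathcal G\to\mathbb R$ be isomorphism-invariant, with $|f(H)|\le C(1+|H|)^r$ for some $r\in\mathbb N_0$. Suppose that $f(G\times G')$ is p.s.d. on graphs from $\mathcal G$ with vertex labels in $\{1,2\}$. Then there are $c_F\ge0$ such that*

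$$f(H)=\sum_{F\in\mathcal G_r}c_F\hom(F,H)\tag{4}$$

*whenever $H=Y\otimes Z$ with $Y,Z\in\mathcal G$. If loops are allowed, or if the kernel is p.s.d. for arbitrary vertex labels, then (4) holds for every $H\in\mathcal G$.*

**Proof** For $x\in\mathbb N_0^{V(Y)}$, let $Y(x)$ have $x_v$ copies of each vertex $v$, with copies adjacent exactly when their originals are. Let $\xi$ be a feature map of the kernel.

Fix $Z\in\mathcal G$. Let $Z[a,b]$ have $a$ copies with label $1$ and $b$ copies with label $2$ of each vertex of $Z$. Then

$$Z[a,b]\times Z[a',b']\cong(Z\otimes Z)\big((aa'+bb')\mathbf e\big).$$

By Lemma 11, $g(n)=f((Z\otimes Z)(n\mathbf e))$ is a polynomial of degree at most $r$. Consequently, for all $a\ge0$,

$$\sum_{i=0}^{r+1}(-1)^i\binom{r+1}i\,\xi(Z[a+i,1])=0,\tag{5}$$

because the squared norm of this vector is an $(r+1)$-st difference of $g(aa'+1)$ in each of $a$ and $a'$.

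Take any $Y\in\mathcal G$ and $S\subseteq V(Y)$. Give $S$ label $1$ and the other vertices label $2$. The product of this labeled graph with $Z[a,1]$ is $Y(x)\otimes Z$, where $x_v=a$ on $S$ and $x_v=1$ elsewhere. Taking the inner product of its feature vector with (5) shows that $f(Y(x)\otimes Z)$ is a polynomial in $a$ of degree at most $r$.

Since $Y$ and $S$ are arbitrary, $x\mapsto f(Y(x)\otimes Z)$ is a polynomial of degree at most $r$ in each coordinate separately. By interpolation it is a polynomial in $x$, and the growth bound limits its total degree to $r$. Its mixed difference

$$b_Z(Y)=\sum_{S\subseteq V(Y)}(-1)^{|Y|-|S|}f(Y[S]\otimes Z)$$

therefore vanishes when $|Y|>r$. Here $Y[S]$ is the induced subgraph. Möbius inversion gives $f(Y\otimes Z)=\sum_Sb_Z(Y[S])$. By Lemma 3(b), $f(\cdot\otimes Z)$ is thus a combination of the counts $\hom(F,\cdot)$ with $F\in\mathcal G_r$.

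Choose formal combinations $Q_F$ as in Lemma 4, and extend $f$ and $\otimes$ linearly. The coefficient of $\hom(F,\cdot)$ is $f(Q_F\otimes Z)$. By symmetry this is a combination of the same counts of $Z$, so

$$f(Y\otimes Z)=\sum_{F,F'\in\mathcal G_r}c_{FF'}\hom(F,Y)\hom(F',Z).$$

Evaluating $f(Q_F\otimes X\otimes Q_{F'})$ with both bracketings gives

$$c_{FF'}\hom(F,X)=c_{FF'}\hom(F',X)\quad\text{for all }X\in\mathcal G .$$

Hence $c_{FF'}=0$ for $F\ne F'$. Lemma 4 gives $c_F:=c_{FF}\ge0$, which proves (4) on products. If loops are allowed, every graph is its own product with a single looped vertex.

Finally, suppose that the kernel is p.s.d. for arbitrary labels. Label the vertices of $H$ distinctly, so that $H[S]\times H[T]\cong H[S\cap T]$. Lemma 1 gives

$$b(H):=\sum_{S\subseteq V(H)}(-1)^{|H|-|S|}f(H[S])\ge0 .$$

Every graph $Y$ satisfies $f(Y)=\sum_Sb(Y[S])$, so $f(H(t\mathbf e))\ge t^{|H|}b(H)$. The growth bound forces $b(H)=0$ for $|H|>r$. Thus $f$ lies in the span described in Lemma 3(b), and evaluation at $Q_F\otimes Q_F$ identifies its coefficients as the $c_F$. ∎

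With loops and polynomial growth, positivity for two labels therefore implies positivity for any number. If $f$ is also multiplicative and non-zero, then $c_Fc_{F'}=\delta_{FF'}c_F$, so $f$ is a single homomorphism count.

This contains the characterization of Lovász and Schrijver (2010). Under their hypotheses, Lemma 1 makes $f$ non-negative and monotone under taking subgraphs. Comparing $H$ with a power of the looped complete graph on two vertices then gives polynomial growth.

**Corollary 13** *Under the hypotheses of Theorem 12 for simple graphs, the kernel between unlabeled graphs depends only on their orders if $r=1$, and only on their orders and numbers of edges if $r=2$.*

**Proof** The members of $\mathcal G_1$ are edgeless, and the only member of $\mathcal G_2$ with an edge is $P_1$. ∎

Thus the heat trace, the spectral radius, the matching number, and the number of components of the product graph all fail to be p.s.d. already with two labels.

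Two examples show that the label hypotheses of Theorem 12 are sharp.

*One label is not enough.* The spectral radius is multiplicative, so it gives a p.s.d. kernel on unlabeled graphs. It is at most $|H|$, but it is not determined by the orders of the factors.

*Without loops, no fixed number $d$ of labels gives (4) on all labeled products.* Let $f$ be the indicator of the complete graph $K_d$. If a label class of $G\times G'$ has more than one vertex, then two of its vertices share a coordinate and are not adjacent. Hence $G\times G'\cong K_d$ exactly when both factors are $K_d$ with distinct labels, and the kernel is p.s.d. of rank one. Its value drops when an isolated vertex is added to both factors, which (4) does not permit.

## 7. Discussion and Outlook

For moderate functions that must accept arbitrary labels and edge features, designing a kernel on the product graph amounts to choosing patterns and non-negative weights. Positivity leaves the patterns unrestricted, while exact evaluation by few matrix-vector products confines finite families to forests. Within this class, the difficulties with diffusion and halting noted by Vishwanathan et al. (2010) are consequences of positivity, so a different function of the product graph cannot remove them.

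Our results concern undirected graphs and functions of the product graph alone. They do not classify kernels that use further data, such as non-uniform starting distributions. Nor do they restrict transformations applied to each factor beforehand, such as the one by which Mahé et al. (2004) avoid tottering. Theorem 7 concerns exact, deterministic, black-box computation, and leaves room for approximation and for algorithms that inspect the factors.

Two questions remain. We do not know how far the growth bound in Lemma 11 can be relaxed if power series are allowed in place of polynomials. It would also be useful to describe all exceptional kernels on loopless graphs with a fixed number of labels.

## Appendix A. Proof of Lemma 11

We use the representation theorem of Berg and Maserick (1984); see also Berg et al. (1984, Section 4.2):

> Let $S$ be a commutative monoid, and let $\omega:S\to[0,\infty)$ be submultiplicative with $\omega(1)=1$. If $\phi:S\to\mathbb R$ satisfies $|\phi|\le C\omega$ and the kernel $\phi(st)$ is p.s.d., then $\phi(s)=\int\rho(s)\,d\sigma(\rho)$. Here $\sigma$ is a finite positive Radon measure on the compact set of multiplicative maps $\rho:S\to\mathbb R$ with $\rho(1)=1$ and $|\rho|\le\omega$.

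### A.1 Reduction to Multiplicative Functions

Apply the theorem to $\phi(a,b)=g(a+b)$ on $(\mathbb N_0,\cdot)^2$, with $\omega(a,b)=\max(1,a)^r\max(1,b)^r$. We obtain

$$g(a+b)=\int\alpha(a)\beta(b)\,d\sigma(\alpha,\beta),$$

where $\alpha,\beta$ are completely multiplicative on $\mathbb N_0$. Note that $\alpha(0)=0$ unless $\alpha\equiv1$, and likewise for $\beta$.

The underlying space is compact and metrizable. We may therefore disintegrate $\sigma$ along $\chi=\alpha\beta$, with image measure $\pi$ and conditional probabilities $\nu_\chi$. Put $E_\chi(a,b)=\int\alpha(a)\beta(b)\,d\nu_\chi$. Writing $c(a+b)$ both as $ca+cb$ and as $c(a+b)+0$ gives

$$\int\chi(c)E_\chi(a,b)\,d\pi=g(c(a+b))=\int\chi(c)\chi(a+b)E_\chi(1,0)\,d\pi .$$

By the Stone–Weierstrass theorem, the functions $\chi\mapsto\chi(c)$ span a dense subspace of the continuous functions. Hence, for almost every $\chi$,

$$E_\chi(a,b)=\chi(a+b)E_\chi(1,0)\quad\text{for all }a,b .$$

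The number $E_\chi(1,0)$ is non-negative, and taking $a=b=1$ shows that it is non-zero. Rescaling $\nu_\chi$ thus gives a positive measure $\nu$, concentrated on $\alpha\beta=\chi$, such that

$$\chi(a+b)=\int\alpha(a)\beta(b)\,d\nu .\tag{6}$$

We will show that (6) forces $\chi(n)=n^\gamma$ for an integer $\gamma\in[0,2r]$. Then $g(n)=\int\chi(n)E_\chi(1,0)\,d\pi$ is a polynomial, and its growth bounds its degree by $r$.

### A.2 Primes Congruent to 1 Modulo 4

By (6), the kernel $\chi(aa'+bb')$ is p.s.d. The Cauchy–Schwarz inequality for the points $(m,n)$ and $(1,0)$ gives

$$\chi(m)^2\le\chi(m^2+n^2).\tag{7}$$

In particular $\chi(2)\ge1$. Therefore $\gamma=\sup_{n\ge2}\log|\chi(n)|/\log n$ lies in $[0,2r]$, and $|\chi(n)|\le n^\gamma$ for all $n\ge1$.

Let $p\equiv1\pmod4$ be prime and let $\varepsilon>0$. Choose $b\ge2$ with $|\chi(b)|\ge b^{\gamma-\varepsilon}$. Put $m=b^k$, and define $j$ by $p^j\le m<p^{j+1}$. Since $-1$ is a square modulo $p^j$, there is an $n\in[0,p^j)$ with $p^j\mid m^2+n^2$. By (7),

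$$m^{2\gamma-2\varepsilon}\le|\chi(p)|^j\,(2m^2/p^j)^\gamma ,$$

and so $(|\chi(p)|/p^\gamma)^j\ge2^{-\gamma}p^{-2\varepsilon(j+1)}$. Letting $k\to\infty$ and then $\varepsilon\to0$ gives $|\chi(p)|=p^\gamma$.

A number $1+x^2$ is not divisible by $4$, and its odd prime factors are congruent to $1$ modulo $4$. Also $\chi(1+x^2)>0$ by (7). With $\theta=\chi(2)/2^\gamma\in(0,1]$, we conclude that

$$\chi(1+x^2)=\theta_x(1+x^2)^\gamma,\tag{8}$$

where $\theta_x=1$ for even $x$ and $\theta_x=\theta$ for odd $x$.

### A.3 Identifying the Measure

For integers $a\ge2$ and $k\ge1$, equations (6) and (8) give

$$\int\alpha(a)^{2k}\,d\nu=\theta_a(1+a^{2k})^\gamma=\theta_a\sum_{i\ge0}\binom\gamma i\big(a^{2(\gamma-i)}\big)^k .$$

The binomial coefficients are absolutely summable because $\gamma\ge0$. Two finite signed measures on a compact interval with the same moments of all positive orders agree away from $0$. Hence

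$$\nu\{|\alpha(a)|=a^{\gamma-i}\}=\theta_a\binom\gamma i\qquad(i\ge0),$$

and any remaining mass lies where $\alpha(a)=0$.

These masses are non-negative for every $i$, so $\gamma$ is an integer. The total mass of $\nu$ is $\chi(2)=\theta2^\gamma$. For $a=2$ the listed masses already sum to $2^\gamma$. Therefore $\theta=1$, and for no $a\ge2$ is there mass at $\alpha(a)=0$.

Almost everywhere, then, $|\alpha(a)|=a^{i(a)}$ with integer exponents $i(a)$. For distinct primes $p,p'$ we have $p^{i(p)}p'^{\,i(p')}=(pp')^{i(pp')}$, so $i(p)=i(p')$. Thus $|\alpha|$ is a power function on the positive integers, and by symmetry so is $|\beta|$. Their product $|\chi|$ is then a power function, and its exponent is $\gamma$ by definition.

It remains to fix the signs. For $a\ge1$,

$$\Big|\int\alpha(a)\,d\nu\Big|=|\chi(a+1)|=(1+a)^\gamma=\int|\alpha(a)|\,d\nu .$$

Hence $\alpha(a)$ has the sign of $\chi(a+1)$ almost everywhere. The set $\{\alpha\equiv1\}$ has mass $\int\alpha(0)\,d\nu=\chi(1)=1$, so this sign is positive. Therefore $\chi(n)=n^\gamma$ for all $n\ge1$.

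If $\gamma>0$, then $\chi(0)=\chi(0)\chi(2)$ gives $\chi(0)=0$. If $\gamma=0$, then $\nu$ has mass one, so $\alpha\equiv\beta\equiv1$ almost everywhere and $\chi(0)=1$. ∎
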